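# Distribution-free rank maps on $[0,1]^d$ and the attainable rates of their empirical coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank map assigns to each density a transformation that makes it uniform on the unit cube. We determine how fast its $d$ coordinates can be estimated simultaneously when the definition of the map is left free. The densities live on $[0,1]^d$, are bounded below and have Hölder smoothness $s>1$. The maps need only be Lipschitz on some small cube, uniformly near the uniform density. The attainable vectors of pointwise rate exponents form an explicit polyhedral region. Each is attained in uniform norm, up to a factor $n^{o(1)}$, by an explicit family of diffeomorphisms. In quadratic mean, one coordinate can be estimated at the rate $\sqrt n$, but two never can. For $d\ge4$ one coordinate can have this rate while all others keep the exponent $(s+1)/(2s+d)$, which no coordinate of the optimal transport rank exceeds. In the plane we find the trade-off between the two quadratic risks up to constant factors, including an integral test for the price of one $\sqrt n$ coordinate.

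**Keywords** Multivariate ranks · Generalized quantile transform · Kendall ordering · Minimax rates · Prescribed Jacobian equation.

**AMS Subject Classification:** 62G30; 62G20; 62C20; 49Q22

## 1 Introduction

We ask which statistical accuracy is compatible with the defining property of a rank, namely that its law is the same for all underlying distributions.

### 1.1 Ranks on the line and Kendall ranks in the plane

On the line the rank of $x$ is $F(x)$. The variable $F(X)$ is uniform, and $F$ is estimated at the rate $\sqrt n$.

Berthet and Fort [4] construct a bivariate rank whose first coordinate is the Kendall transform of $F(x)$. The second is the conditional distribution function along the level curve of $F$ through $x$. They call the level sets of the two coordinates Q-curves and R-curves, and observe that the R-curves are learned more slowly. In their final section they propose to replace $F$ by another function $\Phi$, which should be basis independent and estimable at the rate $\sqrt n$.

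This raises a question about all definitions of rank at once. If one coordinate is to be learned quickly, what must the others lose? We answer it, at the level of exponents in every dimension and up to constants in the plane.

### 1.2 Rank maps of a multivariate distribution

**The class $\mathbb F$.** Fix $d\ge2$, $s>1$ and $L>1$, and let $\mathbb U=[0,1]^d$. For integer $s$, the space $\mathcal C^s$ means $\mathcal C^{s-1,1}$. The class $\mathbb F$ consists of the probability densities on $\mathbb U$ with $f\ge1/L$ and $\|f\|_{\mathcal C^s}\le L$. We write $P_f$ for the law with density $f$.

**Rank map.** A rank map is a Borel function $(f,x)\mapsto R_f(x)\in\mathbb U$ such that $R_f(X)$ is uniform on $\mathbb U$ when $X\sim P_f$. It does not depend on the sample size.

It is *regular* if there is an open cube $B\subset\mathbb U$ on which the $R_f$ have a common Lipschitz constant, for all $f$ in a $\mathcal C^s$ neighbourhood of the uniform density. No continuity in $f$ is required.

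It is *smooth* if the $R_f$ are diffeomorphisms of $\mathbb U$ and the $\mathcal C^1$ norms of $R_f$ and $R_f^{-1}$ are bounded over $\mathbb F$. Then $R_f^{-1}$ is a generator in the sense of [4], and $R_g^{-1}\circ R_f$ is a quantile transform of $f$ into $g$.

**Risks.** For the $i$-th coordinate and estimators $T$ based on $n$ independent observations, put
$$\mathcal E_i(n)=\sup_x\inf_T\sup_{f\in\mathbb F}\mathbb E_f|T-R_{f,i}(x)|,\qquad V_i(n)=1+n\inf_T\sup_{f\in\mathbb F}\mathbb E_f\int (T-R_{f,i})^2\,dP_f .$$
Thus $V_i$ is bounded exactly when this coordinate has the rate $\sqrt n$ in quadratic mean.

**The region $\mathcal A$.** Let $\mathcal A$ be the set of $a\in[0,1/2]^d$ which, once rearranged so that $a_1\ge\dots\ge a_d$, satisfy
$$(2s+k)a_k+\sum_{i>k}\big((s+1)a_i-sa_k\big)_+\le s+1,\qquad k=1,\dots,d.\tag{1}$$

**Theorem 1.** *(i) Let $a\in[0,\infty)^d$. If a regular rank map satisfies $\mathcal E_i(n)\le n^{-a_i+o(1)}$ for all $i$, then $a\in\mathcal A$.*

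*(ii) For every $a\in\mathcal A$ there are a smooth rank map and an estimator $\hat R$ such that, for all $i$ and $n$,*
$$\sup_{f\in\mathbb F}\mathbb E_f\|\hat R_i-R_{f,i}\|_\infty\le Cn^{-a_i}\exp\big(C(\log n)^{3/4}\big).\tag{2}$$
*If $a_1=1/2$, the map can be chosen so that, in addition, $V_1$ is bounded.*

### 1.3 The price of a parametric coordinate

Exponents do not see the conflict between two coordinates that both have exponent $1/2$. The next result measures it.

**Theorem 2.** *(i) For a regular rank map in any dimension, and any two of its coordinates, labelled $1$ and $2$,*
$$\sum_{n=2}^N\frac{\log n}{n\,V_2(n)}\le C\,V_1(N),\qquad N\ge2.\tag{3}$$

*(ii) Let $d=2$, and let $\lambda:[1,\infty)\to[1,\infty)$ be nondecreasing and bounded by a polynomial. There is a smooth rank map such that, for $n\ge3$,*
$$V_2(n)\le C\lambda(\log n)\log n,\qquad V_1(n)\le C\sum_{1\le k\le\log n}\frac1{\lambda(k)}.\tag{4}$$

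By (3), the first bound in (4) forces the reverse of the second, up to a constant. So (4) is optimal for each $\lambda$.

**Corollary 3.** *(a) Every regular rank map satisfies $V_1(N)\max_{n\le N}V_2(n)\ge c(\log N)^2$. In particular, at most one of its coordinates has the rate $\sqrt n$ in quadratic mean.*

*(b) For $d=2$ and $\lambda$ as above, a regular rank map with $V_1$ bounded and $V_2(n)=O(\lambda(\log n)\log n)$ exists if, and only if, $\sum_k1/\lambda(k)<\infty$.*

*(c) Let $d\ge4$ and $a^*=(s+1)/(2s+d)$. There is a smooth rank map with $V_1$ bounded that satisfies (2) for $a=(1/2,a^*,\dots,a^*)$. For the quadratic optimal transport rank onto the uniform law on $\mathbb U$, no coordinate has a pointwise exponent larger than $a^*$.*

**Proof.** Parts (a) and (b) follow from Theorem 2. For the vector in (c), the inequalities (1) with $k\ge2$ are equalities, and the one with $k=1$ reduces to $s(d-3)\ge1$.

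The optimal transport rank commutes with permutations of the coordinates, so $\mathcal E_1=\dots=\mathcal E_d$. It is the identity at the uniform density. The proof of Theorem 1(i) uses regularity only at that density, and (1) with $k=d$ gives the claim. □

### 1.4 Comments

First, the price of a $\sqrt n$ coordinate depends on the dimension. By Corollary 3(c), it costs nothing in the other exponents for $d\ge4$. For $d=3$, the best common exponent of the other two drops from $(s+1)/(2s+3)$ to $(2s+1)/(4s+4)$. For $d=2$, the choice $V_2(n)=O((\log n)^2(\log\log n)^{1+\varepsilon})$ is possible for every $\varepsilon>0$ and impossible for $\varepsilon=0$.

Second, the planar maps of Theorem 2 have the form proposed in [4]. With $\Phi=R_{f,1}$, the second coordinate is the conditional distribution function along the level curves of $\Phi$. The Kendall choice $\Phi=F$ is polynomially slower: its second coordinate has pointwise risk at least $cn^{-s/(2s+1)}$ (Proposition 12).

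Third, the lower bounds are local. They hold around any density on $\mathbb R^d$ that is bounded above and below on a cube where the rank maps are uniformly Lipschitz. They therefore constrain basis independent constructions too, and allow singularities at a boundary or a centre.

Lastly, the mechanism can be described informally. Changing the density by $h$ moves the ranks by a vector field with divergence $h$. An oscillating part of $h$ can be integrated in any direction in which it oscillates, and the coordinate that absorbs it also absorbs its sampling noise. The oscillations must be measured in rank coordinates, which are themselves unknown. We handle this by an iteration.

### 1.5 Related approaches

Optimal transport ranks are developed in [6], [13] and [10]. For smooth Brenier maps the exponent $a^*$ is established in [15] and [16], with a logarithmic gap between the bounds when $d=2$. Pointwise rates on the torus for $d\ge3$ are in [17]. These works concern one given map.

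The closest result on arbitrary maps is due to Balakrishnan [3]. He deduces from the Wasserstein lower bounds of [18] that no transport of a known law onto a smooth density can be learned with an exponent above $a^*$ in Euclidean loss. That bound does not separate the coordinates, and for $d=2$ it does not exclude the rate $\sqrt n$.

The idea of trading accuracy between coordinates comes from random matching: see Rhee and Talagrand [19], and the account of Shor's theorem in [21], following [1]. There a matching is chosen for each sample, and neither smoothness nor a population map is involved.

Several of our tools are classical. The linearization by a divergence equation is that of [8] and [2]. The iteration is of Nash–Moser type [14], and its index sets resemble sparse grids [5]. Repeatedly transforming a sample towards a reference law goes back at least to [9]. The proof of (3) integrates by parts against a prior, as in the van Trees inequality [11].

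### 1.6 Overview

Section 2 constructs the rank maps. Section 3 defines their empirical versions and proves (2). Section 4 sharpens the analysis for coordinates with exponent $1/2$ and completes the upper bounds. Section 5 contains the lower bounds and does not use Sections 3 and 4.

## 2 Construction of the rank map

### 2.1 A dual description of the region

For a vector $b$ with nonnegative entries, write $|b|=\sum_i b_i$ and $b^*=\max_ib_i$.

**Lemma 4.** *A vector $a\in[0,1/2]^d$ belongs to $\mathcal A$ if, and only if, for every $b\in[0,1]^d$ with $b^*=1$ some index $i$ satisfies*
$$b_i>0\quad\text{and}\quad(2s+|b|)a_i\le s+b_i.\tag{5}$$

**Proof.** On $[0,1/(2s)]$ consider
$$\Psi(x)=2sx+\sum_i\min\{x,(a_i-sx)_+\}.$$
This function is piecewise linear, with values $0$ and $1$ at the endpoints. Its slope decreases only at the points $a_k/(s+1)$, and (1) says that $\Psi\le1$ at these points. Hence $a\in\mathcal A$ if, and only if, $\Psi\le1$ everywhere.

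Suppose $\Psi(x)>1$ at $x=a_k/(s+1)$, and put $b_i=\min\{x,(a_i-sx)_+\}/x$. Then $b_k=1$ and $(2s+|b|)x>1$. Also $a_i\ge(s+b_i)x$ whenever $b_i>0$, so no index satisfies (5).

Conversely, suppose no index satisfies (5) for some $b$. For $x$ slightly larger than $1/(2s+|b|)$, the $i$-th term of the sum is at least $b_ix$. Thus $\Psi(x)\ge(2s+|b|)x>1$. □

Put $\kappa=s/(2s+d)$. By Lemma 4, replacing every $a_i$ by $\max(a_i,\kappa)$ keeps $a$ in $\mathcal A$. Until the end of Section 4 we therefore fix $a\in\mathcal A$ with $1/2\ge a_1\ge\dots\ge a_d\ge\kappa$, and a function $\lambda$ as in Theorem 2(ii).

### 2.2 Allocation of wavelet blocks

Take an orthonormal wavelet basis on $[0,1]$ with at least $s+2$ continuous derivatives and enough vanishing moments ([7], [12, Section 4.3]). Regroup it so that level $0$ is the constant, level $1$ spans the rest of the coarsest space, and the later levels are the detail spaces.

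Level $k$ has $O(2^k)$ functions. Their supports have length $O(2^{-k})$ and bounded overlap, and their $p$-th derivatives are $O(2^{k(p+1/2)})$. The level projections satisfy
$$\|\Delta_kg\|_\infty\le C2^{-sk}\|g\|_{\mathcal C^s},\qquad\sum_{k\ge1}4^k\|\Delta_kg\|_2^2\le C\|g'\|_2^2 .$$

For $j\in\mathbb N^d$, let $\Delta_j=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$. Denote its range by $W_j$, the product basis of $W_j$ by $(\psi_{jk})_k$, and its kernel by $K_j$. Through this kernel, $\Delta_j$ acts on measures. Let $I_i$ denote integration from $0$ in the $i$-th variable. We use four consequences of the above.

- **(W1)** $\|\Delta_jg\|_\infty\le C2^{-sj^*}\|g\|_{\mathcal C^s}$.
- **(W2)** On $W_j$, in $L^2$ and in $L^\infty$, the derivative $\partial_i$ costs a factor $C2^{j_i}$ and vanishes if $j_i=0$. If $j_i>0$, then $I_i$ gains a factor $C2^{-j_i}$, and the result vanishes for $z_i\in\{0,1\}$. These bounds can be composed. Passing from the uniform norm to the $\mathcal C^p$ norm costs $C2^{pj^*}$.
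- **(W3)** $K_j(z,y)$ is bounded by $C2^{|j|}$ and vanishes unless $|z_i-y_i|\le C2^{-j_i}$ for all $i$. Its derivatives in $y$ obey the rule in (W2).
- **(W4)** For finitely many $g_j\in W_j$ with $j_i>0$, one has $\|I_i\sum g_j\|_2^2\le C\sum4^{-j_i}\|g_j\|_2^2$.

For (W4), pair with a test function, integrate by parts, and use the one-dimensional $L^2$ inequality above.

The construction proceeds in stages $m\ge m_0$, where $m_0$ is a large constant. Put
$$N_m=e^{m^2},\qquad\Lambda_m=e^{m^{3/2}},\qquad\epsilon_{m,i}=N_m^{-a_i},\qquad|y|_m=\max_i\frac{|y_i|}{\epsilon_{m,i}}.$$
Any power of $m$ is eventually smaller than $\Lambda_{m+1}/\Lambda_m$, and any power of $\Lambda_m$ is $N_m^{o(1)}$. For a vector field $v$, let $\|v\|_m$ and $\|v\|_{m,2}$ be the uniform and $L^2$ norms of $|v|_m$. Since $a_i\le1/2$,
$$|y|_m\le(N_m/N_k)^{1/2}|y|_k\qquad(k\le m).\tag{6}$$
Constants $C,c$ never depend on $f$, $m$ or $n$. In Sections 2 and 3 they do not depend on $m_0$ either, unless they are primed.

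**Definition 5.** *For $j\ne0$ let $\omega_m(j)=\max_{i:j_i>0}2^{j_i}\epsilon_{m,i}$, and set*
$$J_m=\{j\neq0:\ \omega_m(j)\le2^{-sj^*}\}.$$
*Let $\iota_m(j)$ be the smallest index that maximizes $2^{j_i}\epsilon_{m,i}/\lambda_i$ among those with $j_i>0$, where $\lambda_1=\lambda(j^*)$ and $\lambda_i=1$ for $i>1$. For a signed measure $\mu$, with $(\mathbf e_i)$ the canonical basis, put*
$$\Pi_m\mu=\sum_{j\in J_m}\Delta_j\mu,\qquad\mathcal B_m\mu=\sum_{j\in J_m}\big(I_{\iota_m(j)}\Delta_j\mu\big)\,\mathbf e_{\iota_m(j)},\qquad[\mu]_m=\max_{j\in J_m}\frac{\|\Delta_j\mu\|_\infty}{\omega_m(j)}.$$

The sets $J_m$ increase with $m$. For $j\in J_m$ we have $2^{4j^*}\le2^{2(s+1)j^*}\le N_m$. Hence $J_m$ has at most $m^C$ elements, and
$$2^{j_i}\epsilon_{m,i}\ge m^{-C}\omega_m(j)\qquad\text{for }j\in J_m,\ i=\iota_m(j).\tag{7}$$

Call a field $v$ *tangent* if $v_i=0$ on the faces $z_i\in\{0,1\}$, for every $i$. The field $\mathcal B_m\mu$ is tangent, and $\operatorname{div}\mathcal B_m\mu=\Pi_m\mu$.

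**Lemma 6.** *There is $\gamma\in(0,1)$ such that the following hold for all large $m$.*

*(a) $\sum_{j\ne0}2^{j^*}\min\{\omega_m(j),2^{-sj^*}\}\le CN_m^{-3\gamma}$.*

*(b) For $j\in J_m$, we have $\omega_m(j)\le N_m^{-2\gamma}$, $\ 2^{|j|}\le N_m^{1-2\kappa}$ and $2^{|j|/2}\le N_m^{1/2}\omega_m(j)$.*

*(c) Let $v=\mathcal B_m\mu$ and $A=(\epsilon_{m,k}\,\partial_kv_i/\epsilon_{m,i})_{i,k}$. Then*
$$\|v\|_m\le m^C[\mu]_m,\qquad\|v\|_{\mathcal C^1}+\|A\|_{\mathcal C^1}\le N_m^{-2\gamma}[\mu]_m,$$
*and $v$ is $N_m^{-2\gamma}[\mu]_m$-Lipschitz both for the Euclidean norm and for $|\cdot|_m$. If $\mu$ has a $\mathcal C^s$ density, then $\|v\|_{\mathcal C^s}+\|A\|_{\mathcal C^s}\le m^C\|\mu\|_{\mathcal C^s}$.*

**Proof.** (a) We have $\omega_m(j)\le2^{j^*}N_m^{-\kappa}$. Bound the minimum by the geometric mean with weight $\theta=(s-1)/(2s+2)$ on $\omega_m(j)$. The general term is then at most $N_m^{-\theta\kappa}2^{-(s-1)j^*/2}$. Take $3\gamma=\theta\kappa$.

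(b) The first bound follows from (a). Let $q=2^{|j|+2sj^*}$. Lemma 4 with $b=j/j^*$ gives an index $i$ with $j_i>0$ and $q^{a_i}\le2^{j_i+sj^*}$. Therefore
$$(q/N_m)^{a_i}\le2^{sj^*}\omega_m(j)\le1.$$
So $q\le N_m$, which gives the second bound because $j^*\ge|j|/d$. Since $q\le N_m$, we may also replace $a_i$ by $1/2$ in the display, which gives the third.

(c) By (W2) and (7), the block $j$ contributes at most $m^C\|\Delta_j\mu\|_\infty/\omega_m(j)$ to $\|v\|_m$. It contributes at most $m^C2^{pj^*}\|\Delta_j\mu\|_\infty$ to the $\mathcal C^p$ norms of $v$ and $A$. Sum over $J_m$, using (a) for $p=1$ and (W1) for $p=s$. The Lipschitz constant for $|\cdot|_m$ is bounded by the largest absolute row sum of $A$. □

### 2.3 The rank map

We need two facts about diffeomorphisms.

First, let $v$ be a tangent $\mathcal C^1$ field with Lipschitz constant at most $1/2$. Then $\mathrm{id}+v$ is a diffeomorphism of $\mathbb U$ that maps each face onto itself. Indeed, it is injective, and $z_i\mapsto z_i+v_i(z)$ is increasing and fixes $0$ and $1$. Given $y\in\mathbb U$, the projection of $y-v(z)$ onto $\mathbb U$ is a contraction in $z$. By tangency, its fixed point solves $z+v(z)=y$.

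Second, we use the tame estimates of [14, Appendix A]. If the $\mathcal C^1$ norms of $g$, $h$, $1/h$, $T$ and $T^{-1}$ are bounded, then $gh$, $g/h$ and $g\circ T^{-1}$ have $\mathcal C^s$ norms at most
$$C\big(1+\|g\|_{\mathcal C^s}+\|h\|_{\mathcal C^s}+\|T\|_{\mathcal C^s}\big).\tag{8}$$

Fix $f\in\mathbb F$ and write $P=P_f$. Let $\bar f=\sum_{j^*\le m_0^2}\Delta_jf$. Let $R^{m_0}$ be the Rosenblatt transform [20] of $\bar f$, whose coordinates are the successive conditional distribution functions. With $\rho_m$ the density of the image measure $R^m_\#P$, define
$$v_m=\mathcal B_m\rho_m,\qquad R^{m+1}=(\mathrm{id}+v_m)\circ R^m.\tag{9}$$

**Theorem 7.** *For $m_0$ large, the $R^m$ converge in $\mathcal C^1$ to a limit $R=R_f$, and $f\mapsto R_f$ is a smooth rank map. All these maps preserve each face, and for $m\ge m_0$,*
$$\rho_m\le2,\qquad[\rho_m]_m\le C\Lambda_m^2,\qquad\|R-R^m\|_m\le2\Lambda_m^3.\tag{10}$$
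*Moreover, $v_m$ is $N_m^{-\gamma}$-Lipschitz for both norms.*

**Proof.** For a measure $\mu$ of total mass zero, let
$$\|\mu\|_m^*=\sup\Big\{\int\phi\,d\mu:\ \phi\in\mathcal C^1(\mathbb U),\ \sum_i\epsilon_{m,i}\|\partial_i\phi\|_1\le1\Big\}.$$
By (W3), $\|\Delta_j\mu\|_\infty\le C\omega_m(j)\|\mu\|_m^*$ for every $j\ne0$. Also $\|\mu\|_{m+1}^*\le e^{m+1}\|\mu\|^*_m$. We prove by induction that
$$\|\rho_m\|_{\mathcal C^s}\le\Lambda_m,\qquad\|\rho_m-1\|_m^*\le\Lambda_m^2.\tag{11}$$

*Initial stage.* By (W1), (W2) and $s>1$,
$$\|f-\bar f\|_\infty\le C2^{-m_0^2}\le CN_{m_0}^{-1/2},\qquad\|\bar f\|_{\mathcal C^1}\le C,\qquad\|\bar f\|_{\mathcal C^s}\le m_0^C.$$
Thus $\bar f$ is a density bounded below. The map $R^{m_0}$ is a face-preserving diffeomorphism, bounded in $\mathcal C^1$ together with its inverse. Since $\rho_{m_0}=(f/\bar f)\circ(R^{m_0})^{-1}$, (8) gives $\|\rho_{m_0}\|_{\mathcal C^s}\le m_0^C$. The $L^1$ Poincaré inequality gives $\|\rho_{m_0}-1\|^*_{m_0}\le C$. So (11) holds at $m_0$.

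*Size of the correction.* Assume (11) at stage $m$. Then, for $j\ne0$,
$$\|\Delta_j\rho_m\|_\infty\le C\Lambda_m^2\min\{\omega_m(j),2^{-sj^*}\}.$$
Let $A_m$ be the matrix attached to $v_m$ in Lemma 6(c). By that lemma, $\|v_m\|_m\le\Lambda_m^3$. The $\mathcal C^1$ norms of $\rho_m-1$, $v_m$ and $A_m$, and both Lipschitz constants of $v_m$, are at most $N_m^{-\gamma}$. In particular $T_t=\mathrm{id}+tv_m$ is a diffeomorphism for $0\le t\le1$, and $\det DT_t=\det(I+tA_m)$.

*Strong norm.* We have $\rho_{m+1}=(\rho_m/\det(I+A_m))\circ T_1^{-1}$. By (8) and Lemma 6(c),
$$\|\rho_{m+1}\|_{\mathcal C^s}\le m^C\Lambda_m\le\Lambda_{m+1}.$$

*Weak norm.* Put $v^t=(\rho_mv_m/\det DT_t)\circ T_t^{-1}$. Differentiating $\phi\circ T_t$ in $t$ and changing variables gives
$$\int\phi\,(\rho_{m+1}-1)=\int\phi\,(\rho_m-1)+\int_0^1\!\!\int\nabla\phi\cdot v^t\,dz\,dt.$$
Since $v_m$ is tangent with divergence $\Pi_m\rho_m$, the right side equals
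$$\sum_{j\notin J_m,\,j\neq0}\int\phi\,\Delta_j\rho_m+\int_0^1\!\!\int\nabla\phi\cdot(v^t-v_m)\,dz\,dt.$$

We have $\rho_m/\det DT_t=1+O(N_m^{-\gamma})$ and $\|v_m\circ T_t-v_m\|_m\le N_m^{-\gamma}\|v_m\|_m$. Hence $\|v^t-v_m\|_m\le CN_m^{-\gamma}\Lambda_m^3\le1$.

For $j\notin J_m$, integrate by parts in a direction that attains $\omega_m(j)$. This gives
$$\|\Delta_j\rho_m\|_m^*\le C\Lambda_m\frac{2^{-sj^*}}{\omega_m(j)}\le C\Lambda_m\min\{1,N_m^{1/2}2^{-sj^*}\},$$
and these terms sum to at most $m^C\Lambda_m$. Therefore $\|\rho_{m+1}-1\|^*_{m+1}\le e^{m+1}m^C\Lambda_m\le\Lambda_{m+1}^2$, which closes the induction.

*The limit.* Since $\sum\|v_m\|_{\mathcal C^1}<\infty$, the $R^m$ converge in $\mathcal C^1$, with uniformly bounded bi-Lipschitz constants. A uniform limit of surjections of a compact set is surjective, so $R$ is a diffeomorphism that maps each face onto itself. As $\rho_m\to1$, the law $R_\#P$ is uniform. Each $R^m$ depends continuously on $f$, which gives measurability. Finally,
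$$\|R_i-R^m_i\|_\infty\le\sum_{k\ge m}\Lambda_k^3\epsilon_{k,i}\le2\Lambda_m^3\epsilon_{m,i}.\qquad\square$$

## 3 Empirical rank maps

### 3.1 The algorithm

Let $P_n$ be the empirical measure, and let $M$ be the smallest $m>m_0$ with $N_m\ge n\Lambda_m^6$. It suffices to consider large $n$. Then $M\sim\sqrt{\log n}$, and
$$N_m\le n\Lambda_m^6\quad(m_0\le m<M),\qquad n\Lambda_M^6\le N_M\le n\Lambda_M^7.\tag{12}$$

Let $\hat R^{m_0}$ be the Rosenblatt transform of $\hat f=\sum_{j^*\le m_0^2}\Delta_jP_n$. Then run (9) on the sample:
$$\hat v_m=\mathcal B_m(\hat R^m_\#P_n),\qquad\hat R^{m+1}=(\mathrm{id}+\hat v_m)\circ\hat R^m,\qquad\hat R=\hat R^M.$$
If $\hat f$ is not positive, or if some $\hat v_m$ is not $1/2$-Lipschitz, output the identity instead. Thus $\hat R$ is always a diffeomorphism. Each stage involves $O((\log n)^d)$ basis functions per observation.

### 3.2 Uniform rates

Let $Z\ge1$ be the smallest number such that $\|\hat f-\bar f\|_\infty\le Z/\sqrt n$ and
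$$[R^m_\#(P_n-P)]_m\le m^2t_m\quad(m_0\le m<M),\qquad\text{where }t_m=Z\sqrt{N_m/n}.$$

For $j\in J_m$, the variable $\psi_{jk}(R^m(X))$ has variance at most $2$ and is bounded by $C2^{|j|/2}\le C\sqrt n$. By Bernstein's inequality, $\sqrt n\,|(P_n-P)\psi_{jk}(R^m)|$ exceeds $t\ge1$ with probability at most $2e^{-ct}$. Stage $m$ has at most $e^{Cm^2}$ such coefficients. A union bound and the last inequality of Lemma 6(b) give $\mathbb P(Z>t)\le C'e^{-c't}$. In particular $\mathbb EZ^2\le C'$.

Let $\Omega$ be the event on which the following two conditions hold.

- **(E1)** $Z\le(\log n)^2$.
- **(E2)** For $m_0\le m<M$ and $j\in J_m$, every dyadic box with sides $2^{-j_i}$ has mass at most $4\cdot2^{-|j|}$ under both $R^m_\#P_n$ and $R_\#P_n$.

Since $n2^{-|j|}\ge n^\kappa$, Chernoff's bound shows that $\mathbb P(\Omega^c)=o(n^{-2})$. By (12), $t_m\le Z\Lambda_m^3(N_m/n)^{\gamma/2}$ for $m<M$. Hence, for every fixed $p$, uniformly on $\Omega$,
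$$\max_{m_0\le m<M}N_m^{-\gamma}\Lambda_m^p\,t_m\longrightarrow0.\tag{13}$$

Put
$$u_m=\hat R^m-R^m,\qquad\mu_m=\hat R^m_\#P_n-R^m_\#P,\qquad w_m=\hat v_m-v_m=\mathcal B_m\mu_m .$$

**Proposition 8.** *On $\Omega$, for large $n$, the algorithm runs to stage $M$, and*
$$\|u_m\|_m\le C'\Lambda_mt_m\quad(m\le M),\qquad[\mu_m]_m\le CC'\Lambda_mt_m\quad(m<M).$$
*Consequently (2) holds.*

**Proof.** The Rosenblatt transform is a smooth function of the finitely many coefficients of a density bounded below. So $\|u_{m_0}\|_{\mathcal C^1}\le C'Z/\sqrt n$, which starts the induction. We take $C'\ge1$.

Assume the bound on $u_m$, and let $j\in J_m$. By (13), $\omega_m(j)\|u_m\|_m\le1$, so $|u_{m,i}|\le2^{-j_i}$ for every $i$. By (W3),
$$|K_j(z,\hat R^m(x))-K_j(z,R^m(x))|\le C2^{|j|}\omega_m(j)\|u_m\|_m,$$
and the left side vanishes unless $R^m(x)$ lies in one of a bounded number of dyadic boxes near $z$. Integrating against $P_n$ and using (E2), we get
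$$[\mu_m]_m\le C\|u_m\|_m+m^2t_m\le CC'\Lambda_mt_m.$$

By Lemma 6(c) and (13), $w_m$ is $N_m^{-\gamma}$-Lipschitz. So $\hat v_m$ is $2N_m^{-\gamma}$-Lipschitz and the algorithm continues. Now
$$u_{m+1}=u_m+(v_m\circ\hat R^m-v_m\circ R^m)+w_m\circ\hat R^m.\tag{14}$$
Hence $\|u_{m+1}\|_m\le m^CC'\Lambda_mt_m\le C'\Lambda_{m+1}t_m$, and (6) completes the induction.

By (10) and (12), on $\Omega$,
$$\|\hat R_i-R_i\|_\infty\le N_M^{-a_i}\big(C'\Lambda_Mt_M+2\Lambda_M^3\big)\le3C'Z\Lambda_M^5\,n^{-a_i}.$$
Off $\Omega$ the error is at most $1$. Since $\log\Lambda_M\sim(\log n)^{3/4}$, this proves (2). □

## 4 Coordinates with exponent $1/2$

From now on $m_0$ is fixed and all constants may depend on it. We write $X\lesssim Y$ for $X\le C\Lambda_m^CY$. Put
$$\nu=R_\#(P_n-P),\qquad U_m=u_m\circ R^{-1}.$$
Thus $\nu$ is the centred empirical measure of a uniform sample. The fields $U_m$ are tangent, because all our maps preserve the faces.

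### 4.1 Linearization

Define $r_{m_0-1}=U_{m_0}$ and, for $m_0\le m<M$, define $r_m$ by
$$U_{m+1}=U_m+\mathcal B_m(\nu-\operatorname{div}U_m)+r_m.\tag{15}$$

We add one condition to $\Omega$. Consider $j\in J_{M-1}$, an index $i$, and a dyadic product grid with at most $n^{1-\kappa}$ cells $Q$. Form the vectors $\xi=(2^{-j_i}\partial_i\psi_{jk})_k$ and $\eta=(\mathrm{Leb}(Q)^{-1/2}\mathbf 1_Q)_Q$.

- **(E3)** For all such choices, the matrix $\int\xi\eta^T\,d\nu$ has operator norm at most $n^{-\kappa/3}$.

Both vectors have squared length at most $Cn^{1-\kappa}$, and their second moment matrices under the uniform law are bounded. The matrix Bernstein inequality [22, Theorem 1.6] therefore bounds the probability of failure for one choice by $Cn\exp(-cn^{\kappa/3})$. There are $(\log n)^{O(1)}$ choices, so we still have $\mathbb P(\Omega^c)=o(n^{-2})$.

**Lemma 9.** *For $m_0-1\le m<M$,*
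$$\mathbb E\,\mathbf 1_\Omega\|r_m\|_{m,2}^2\le\frac{CN_m^{1-c}}n,\qquad\mathbb E\,\mathbf 1_\Omega\|\operatorname{div}r_m\|_2^2\le\frac{CN_m^4}n.$$

**Proof.** The case $m=m_0-1$ follows from the $\mathcal C^1$ bound on $u_{m_0}$. Let $m\ge m_0$ and work on $\Omega$.

*Derivatives.* Differentiating (14) gives
$$Du_{m+1}=(I+Dv_m\circ R^m)Du_m+\big(Dv_m\circ\hat R^m-Dv_m\circ R^m+Dw_m\circ\hat R^m\big)D\hat R^m.$$
Here $D\hat R^m$ is bounded, $\|v_m\|_{\mathcal C^2}\lesssim N_m^{1/2}$, and $\|u_m\|_\infty+\|w_m\|_{\mathcal C^1}\lesssim t_m$. Summing over the stages yields
$$\|U_m\|_{\mathcal C^1}+\|U_{m+1}\|_{\mathcal C^1}\le CN_m^2Z/\sqrt n.\tag{16}$$
By (15),
$$\operatorname{div}r_m=\operatorname{div}U_{m+1}-(I-\Pi_m)\operatorname{div}U_m-\Pi_m\nu .$$
Since $\mathbb E\|\Delta_j\nu\|_2^2\le C2^{|j|}/n$, the second assertion follows.

*Decomposition of the remainder.* Let $e_m=u_{m+1}-u_m-w_m\circ R$. By (10) and (13), $\|\hat R^m-R\|_m\lesssim N_m^\gamma$. So (14) and the Lipschitz bounds for $v_m$ and $w_m$ give
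$$\|e_m\|_m\lesssim N_m^{-\gamma}t_m.\tag{17}$$
We have $r_m=e_m\circ R^{-1}+\mathcal B_m\sigma$, where $\sigma=\mu_m-\nu+\operatorname{div}U_m$. By (W2) and (7),
$$\|\mathcal B_m\sigma\|_{m,2}\le m^C\sum_{j\in J_m}\frac{\|\Delta_j\sigma\|_2}{\omega_m(j)}.$$

Fix $j\in J_m$ and write $\omega=\omega_m(j)$. It suffices to bound $\|\Delta_j\sigma\|_2$, in quadratic mean, by $CN_m^{-c}\omega\sqrt{N_m/n}$. With $\phi=K_j(z,\cdot)$,
$$\begin{aligned}\Delta_j\sigma(z)={}&P_n\big[\phi(\hat R^m)-\phi(R^m)-\nabla\phi(R)\cdot u_m\big]\\&+(P_n-P)\big[\phi(R^m)-\phi(R)\big]+\int\nabla\phi\cdot U_m\,d\nu.\end{aligned}$$

*First term.* By Taylor's formula, the integrand is at most
$$C2^{|j|}\omega^2\|u_m\|_m\big(\|u_m\|_m+\|R-R^m\|_m\big).$$
As in Proposition 8, it vanishes unless $R^m(x)$ lies in a bounded number of boxes. By (E2) and $\omega\le N_m^{-2\gamma}$, this term is $\lesssim N_m^{-\gamma}\omega t_m$.

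*Second term.* The integrand is deterministic and $\lesssim2^{|j|}\omega$. It is supported on a set of probability at most $C2^{-|j|}$. So the variance of this term is $\lesssim2^{|j|}\omega^2/n\le N_m^{1-2\kappa}\omega^2/n$.

*Third term.* For a bounded field $U$, let $\mathcal X(U)(z)=\int\nabla_yK_j(z,y)\cdot U(y)\,\nu(dy)$. By (E2),
$$\|\mathcal X(U)\|_2\le C\omega\|U\|_m .$$
Suppose $U$ is constant on the cells of a grid as in (E3). The coefficients of $\mathcal X(U)$ are the integrals $\int\nabla\psi_{jk}\cdot U\,d\nu$, so (E3) improves this bound by the factor $n^{-\kappa/3}$. It remains to approximate $U_m$ by such step fields.

Choose an integer $p\ge0$ with $2^p\asymp N_m^{\kappa/(2d)}$. Let $l=\max(m_0,\lfloor\theta m\rfloor)$, where $\theta>0$ and $2\theta^2<\kappa/(4d)$. Then
$$U_m=U_l+\sum_{l\le k<m}w_k+\sum_{l\le k<m}e_k\circ R^{-1}.$$
By (6) and (17), the last sum has $\|\cdot\|_m$ norm $\lesssim N_m^{-c}t_m$. By (6) and Proposition 8, $U_l$ and each block of each $w_k$ have norm $\lesssim t_m$.

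Replace the block of index $j'$ by its averages on the grid with sides $2^{-j'_i-p}$. By (W2), the error is $\lesssim2^{-p}t_m$. Replace $U_l$ by its averages on the grid with sides $2^{-p}$. By (16), the error in $\|\cdot\|_m$ is at most $C2^{-p}N_l^2t_m\le CN_m^{-c}t_m$.

We have used at most $m^C$ grids, each with at most $CN_m^{1-3\kappa/2}\le n^{1-\kappa}$ cells. Hence
$$\|\mathcal X(U_m)\|_2\lesssim(n^{-\kappa/3}+N_m^{-c})\,\omega t_m .$$
Since $\mathbb EZ^2\le C$, the three estimates and (17) prove the first assertion. □

### 4.2 Quadratic risk

Set $J_{m_0-1}=\emptyset$. Let $\mathcal J_i$ be the set of indices $j$ such that $j\in J_m\setminus J_{m-1}$ and $\iota_m(j)=i$ for some $m_0\le m<M$. These are the blocks allocated to coordinate $i$ when they first appear.

**Proposition 10.** *If $a_i=1/2$, then $V_i(n)\le C+C\sum_{j\in\mathcal J_i}2^{|j|-2j_i}$.*

**Proof.** By (10) and (12), $\|R_i-R_i^M\|_\infty\le2/\sqrt n$. Also $\|u_{M,i}\|_{L^2(P)}=\|U_{M,i}\|_2$. So we only need to bound $U_{M,i}$ on $\Omega$.

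Let $G_m=\nu-\operatorname{div}U_m$. Equation (15) gives
$$U_M=\sum_{k<M}r_k+\sum_{m<M}\mathcal B_mG_m,\qquad G_{m+1}=(I-\Pi_m)G_m-\operatorname{div}r_m.$$
Since the $J_m$ increase,
$$\Delta_jG_m=\begin{cases}-\Delta_j\operatorname{div}r_{m-1},&j\in J_{m-1},\\ \Delta_j\nu-\sum_{k<m}\Delta_j\operatorname{div}r_k,&j\in J_m\setminus J_{m-1}.\end{cases}$$

The terms containing $\nu$ contribute $\sum_{j\in\mathcal J_i}I_i\Delta_j\nu$ to $U_{M,i}$. By (W4), the mean squared norm of this sum is at most $Cn^{-1}\sum_{\mathcal J_i}2^{|j|-2j_i}$. We show that all other terms together are $O(n^{-1/2})$. Their sizes below are $L^2$ norms, taken in quadratic mean on $\Omega$.

Because $a_i=1/2$, we have $\|r_{k,i}\|_2\le N_k^{-1/2}\|r_k\|_{k,2}$. By Lemma 9 this has size at most $CN_k^{-c}/\sqrt n$, which is summable in $k$.

By (W2) and duality, $\|\Delta_j\operatorname{div}r_k\|_2\le C\omega_m(j)\|r_k\|_{m,2}$. Together with (6) and (7), this shows that, for $k<m$, any partial sum of the blocks of $(\mathcal B_m\operatorname{div}r_k)_i$ has size at most
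$$m^CN_k^{-c}/\sqrt n.\tag{18}$$
This is summable for the blocks $j\in J_{m-1}$, where only $k=m-1$ occurs.

Now let $j\in J_m\setminus J_{m-1}$ with $\iota_m(j)=i$ and $m>m_0$. The inequality $\omega_{m-1}(j)>2^{-sj^*}$ gives $2^{(s+1)j^*}\ge N_{m-1}^\kappa$. By (7) and $a_i=1/2$, we also have $2^{j_i}\ge m^{-C}2^{j^*}$. Hence $2^{-j_i}\le CN_m^{-c}$, and this bound is trivial for $m=m_0$.

By (W4) and the second part of Lemma 9, the contribution of $r_k$ to these blocks has size at most $CN_m^{-c}N_k^2/\sqrt n$. A weighted geometric mean of this bound and (18) is at most $CN_k^{-c_1}N_m^{-c_1}/\sqrt n$ for some $c_1>0$. This is summable over $k<m$. □

**End of the proofs of Theorems 1(ii) and 2(ii).** Suppose $a_1=1/2$, and put $\beta_i=(2(s+1)a_i-s)_+$. Inequality (1) with $k=1$ reads $\sum_{i>1}\beta_i\le1$.

Let $j\in J_m$ with $\iota_m(j)=1$. For every $i>1$ with $j_i>0$, the definition of $\iota_m$ gives
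$$2^{j_i}\le2^{j_1}N_m^{a_i-1/2}/\lambda(j^*).$$
So $j_1=j^*$, and we call this value $k$. Since $N_m\ge2^{2(s+1)k}$, we obtain $2^{j_i}\le2^{\beta_ik}/\lambda(k)$. Therefore
$$\sum_{j\in\mathcal J_1,\ j_1=k}2^{|j|-2j_1}\le2^{-k}\prod_{i>1}\Big(1+\frac{2\cdot2^{\beta_ik}}{\lambda(k)}\Big)\le2^{-k}+\frac C{\lambda(k)}.$$
For large $n$, all $j\in J_{M-1}$ have $j^*\le\log n$. Proposition 10 then gives the bound on $V_1$ in (4), in every dimension. The choice $\lambda(t)=t^2$ completes the proof of Theorem 1(ii).

Finally let $d=2$ and $a=(1/2,1/2)$, which belongs to $\mathcal A$. If $\iota_m(j)=2$, then $2^{j_1-j_2}\le\lambda(j^*)$. The indices with $j^*=k$ have distinct values of $j_1-j_2$, so their total contribution in Proposition 10 is at most $2\lambda(k)$. Summing over $k\le\log n$ gives the bound on $V_2$. □

## 5 Lower bounds for arbitrary rank maps

Let $f_0$ be a density on $\mathbb R^d$, with law $P_0$, that is bounded above and below on an open cube $B$. For small $\delta>0$, consider the local model
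$$\mathbb F_0=\Big\{f_0+h:\ h\in\mathcal C^\infty_c(B),\ \int h=0,\ \|h\|_{\mathcal C^s}\le\delta\Big\},$$
on which $1/2\le f/f_0\le2$. We prove the lower bounds for the risks over $\mathbb F_0$. The case $f_0=\mathbf 1_{\mathbb U}$ gives Theorems 1(i) and 2(i). Fix a probability density $\chi\in\mathcal C_c^\infty(B)$.

We use Le Cam's two-point bound [23, Chapter 2]. If the chi-square divergence between two laws is $O(1/n)$, then the minimax absolute risk for a real parameter is at least a constant times the difference of its two values.

### 5.1 Necessity of the region $\mathcal A$

**Lemma 11.** *Suppose that $R=R_{f_0}$ is Lipschitz on $B$. There is $c_0>0$ with the following property. Let $0<\ell\le c_0$, and let $h_1,\dots,h_d\in[\ell,1]$ be inverses of integers with product $v\le c_0$. If $0<t\le c_0\ell^s$ and $nt^2v\le1$, then*
$$\sum_{i:h_i<1}\frac{\mathcal E_i(n)}{h_i}\ge c\,t.$$

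**Proof.** Partition $\mathbb U$ into $1/v$ boxes with sides $h_i$. Let $B'$ be the cube concentric with $B$ and of half its side. For some box $H$, the set $E=B'\cap R^{-1}(H)$ has Lebesgue measure at least $cv$.

Mollify the indicator of the $\ell$-neighbourhood of $E$. This gives a function $0\le g\le1$ that equals $1$ on $E$, is supported within distance $2\ell$ of $E$, and has $\|g\|_{\mathcal C^s}\le C\ell^{-s}$. The map $R$ sends the support of $g$ into a box with sides at most $Ch_i$. Since $R_\#P_0$ is uniform, this support has measure at most $Cv$.

The density $f_1=f_0+t(g-\chi\int g)$ belongs to $\mathbb F_0$ when $c_0$ is small. Its chi-square divergence from $f_0$ is at most $Ct^2v$. Moreover,
$$P_{f_1}(R\in H)\ge v+t(cv-Cv^2)\ge v(1+ct/2).$$

Let $\delta_i=\sup_x|R_{f_1,i}(x)-R_i(x)|$. If $R(x)\in H$, then $R_{f_1}(x)$ lies in the box obtained by enlarging $H$ by $\delta_i$ in each direction $i$ and intersecting with $\mathbb U$. Since $R_{f_1}(X)$ is uniform under $P_{f_1}$,
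$$P_{f_1}(R\in H)\le v\prod_{i:h_i<1}(1+2\delta_i/h_i).$$
Comparing the two displays gives $\sum_{h_i<1}\delta_i/h_i\ge ct$, with a new constant $c$. Le Cam's bound gives $\mathcal E_i(n)\ge c\delta_i$. □

**Proof of Theorem 1(i).** Take one side $h_i=\ell$ fixed and small, the other sides equal to $1$, and $t=n^{-1/2}$. Lemma 11 gives $a_i\le1/2$.

Next let $b\in[0,1]^d$ with $b^*=1$. Take $\ell=n^{-1/(2s+|b|)}$, $h_i=1/\lfloor\ell^{-b_i}\rfloor$, and $t$ a small multiple of $\ell^s$. For large $n$, Lemma 11 gives
$$\max_{i:b_i>0}\ \mathcal E_i(n)\,n^{(s+b_i)/(2s+|b|)}\ge c.$$
So some index satisfies (5), and $a\in\mathcal A$ by Lemma 4. □

### 5.2 The trade-off between two coordinates

**Proof of Theorem 2(i).** We keep only the two coordinates in question. Thus $R_f$ takes values in $[0,1]^2$, has uniform law under $P_f$, and is Lipschitz on $B$ uniformly over $\mathbb F_0$.

Fix $N$. In the sum (3), the integers $n$ with $V_2(n)>(\log n)^3$ contribute at most $C$. Those with $(\log n)^2<V_1(N)$ contribute at most $CV_1(N)$. We therefore consider only $n_0\le n\le N$, with $n_0$ a large constant, such that
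$$V_1(N)\le(\log n)^2,\qquad V_2(n)\le(\log n)^3.\tag{19}$$

*Step 1: a prior that does not depend on $n$.* Let $(\varphi_p)_{p\ge1}$ be the Neumann cosine basis of $L^2(B)$, ordered by eigenvalue. Put
$$Sg=\chi\cdot\Big(g-\int\chi g\Big),\qquad f_\theta=f_0+\sum_{p\le N}\theta_pS\varphi_p .$$
We have $\|S\varphi_p\|_{\mathcal C^s}\le Cp^{s+1}$. Let the $\theta_p$ be independent, with $\theta_p$ distributed as $cp^{-s-3}$ times a fixed variable having a smooth compactly supported density. For small $c$, all the $f_\theta$ lie in $\mathbb F_0$. The prior density $\pi$ satisfies $\int|\partial_p\pi|\le Cp^{s+3}$. We write $\mathbb E_\pi$ for the prior mean and $R_\theta$ for $R_{f_\theta}$.

*Step 2: the mean of an estimator.* Let $T_1$ estimate the first coordinate from $n_1=N$ observations, and let $T_2$ estimate the second from $n_2=n$ observations. Choose them with values in $[0,1]$ and quadratic risks at most $V_l(n_l)/n_l$, $l=1,2$. The function $\bar T_\theta=(\mathbb E_\theta T_1,\mathbb E_\theta T_2)$ is polynomial in $\theta$, and (19) gives
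$$\|\bar T_\theta-R_\theta\|_{L^2(P_0)}\le Cn^{-1/3}.\tag{20}$$

Define operators $A_l=A_l(\theta):L^2(B)\to L^2(P_0)$ by
$$A_lg(x)=\mathbb E_\theta\Big[T_l(x)\sum_{i\le n_l}\frac{Sg}{f_\theta}(X_i)\Big].$$
Then $\partial_p\bar T_{\theta,l}=A_l\varphi_p$. The inner sum is centred, with variance at most $Cn_l\|g\|_2^2$. So the functional $g\mapsto A_lg(x)$ has squared norm at most $Cn_l\operatorname{Var}_\theta T_l(x)$. Integrating in $x$ bounds the Hilbert–Schmidt norm:
$$\|A_l\|_{HS}^2\le CV_l(n_l).\tag{21}$$

For $k\in\{1,2,\dots\}^2$, let $\phi_k(z)=e^{2\pi\mathrm i\,k\cdot z}$, and let $g_k$ be the restriction of $\overline{\phi_k(R_\theta)}$ to $B$. The functions $\phi_k(R_\theta)$ are orthonormal in $L^2(P_{f_\theta})$. Hence $\sum_k|\int hg_k|^2\le C\|h\|_2^2$ for $h\in L^2(B)$. Define
$$\alpha_k^2=\mathbb E_\pi\Big(\|A_1g_k\|^2+\Big|\int\chi g_k\Big|^2\Big),\qquad\beta_k^2=\mathbb E_\pi\|A_2g_k\|^2.$$
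By (21),
$$\sum_k\alpha_k^2\le CV_1(N),\qquad\sum_k\beta_k^2\le CV_2(n).\tag{22}$$
The numbers $\alpha_k$ do not depend on $n$.

*Step 3: each frequency is absorbed by some coordinate.* Let $\eta'=1/(6s+24)$, $\eta=\eta'/(3d)$ and $p_n=\lfloor n^{\eta'}\rfloor$. We claim that
$$k_1\alpha_k+k_2\beta_k\ge c\qquad\text{whenever }k^*\le n^\eta.\tag{23}$$

Let $G(\theta)=\int\phi_k(\bar T_\theta)f_\theta$. Since $\int\phi_k(R_\theta)f_\theta=0$, (20) gives $|G|\le C|k|n^{-1/3}$.

Let $h=\sum_{p\le p_n}h_p(\theta)\varphi_p$ be the orthogonal projection of $\overline{\phi_k(\bar T_\theta)}$ onto the first $p_n$ cosines. Then $|h_p|\le C$. By (19) and (21), $|\partial_ph_p|\le C|k|(\log n)^2$. Integration by parts against $\pi$ gives
$$\Big|\mathbb E_\pi\sum_{p\le p_n}h_p\,\partial_pG\Big|\le C|k|n^{-1/3}\big(p_n^{s+4}+p_n|k|(\log n)^2\big)=o(1).$$
On the other hand, direct differentiation gives
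$$\sum_{p\le p_n}h_p\,\partial_pG=\int\phi_k(\bar T_\theta)\,Sh+2\pi\mathrm i\sum_{l=1,2}k_l\int\phi_k(\bar T_\theta)(A_lh)f_\theta.$$

The function $g_k$ is $C|k|$-Lipschitz on $B$. With (20), this yields $\|h-g_k\|_2\le C|k|(p_n^{-1/d}+n^{-1/3})$. Even after multiplication by $|k|(\log n)^2$, this tends to zero.

So the first integral is $1-|\int\chi g_k|^2+o(1)$. The second part has modulus at most $C\sum_lk_l\|A_lg_k\|+o(1)$. Taking prior means, and using $|\int\chi g_k|\le1$, proves (23). All the $o(1)$ terms are uniform in $N$, $k$ and $\theta$.

*Step 4: counting frequencies.* Multiply $\alpha_k$ and $\beta_k$ by a constant so that the right side of (23) is $2$. The set $\mathcal K=\{k:\alpha_k\ge1/k_1\}$ does not depend on $n$. Outside $\mathcal K$ we have $\beta_k\ge1/k_2$, provided $k^*\le n^\eta$. On the shell $S_j=\{k:2^j\le k^*<2^{j+1}\}$, put
$$x_j=\sum_{k\in S_j\cap\mathcal K}k_1^{-2},\qquad y_j=\sum_{k\in S_j\setminus\mathcal K}k_2^{-2}.$$
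For any set $\mathcal K$ whatever,
$$(x_j+2^{-j})(y_j+2^{-j})\ge1/64.\tag{24}$$

To see this, assume by symmetry that $x_j\le y_j$. We may suppose $x_j<1/8$. Put $p=2^j$ and $q=\lfloor8px_j\rfloor+1\le p$. The rectangle $p\le k_1<2p$, $1\le k_2\le q$ lies in $S_j$ and has $pq$ points. At most $4p^2x_j\le pq/2$ of them belong to $\mathcal K$. Thus $y_j\ge p/(2q)\ge1/(16(x_j+1/p))$, which proves (24).

*Step 5: summation.* Let $\xi_j=x_j+2^{-j}$ and $J(n)=\lfloor\eta\log_2n\rfloor-1$. By (22) and (24),
$$\sum_{j\ge1}\xi_j\le CV_1(N),\qquad\sum_{1\le j\le J(n)}\frac1{\xi_j}\le CV_2(n).$$
We finish as in the classical proof of Hardy's inequality for harmonic means. By Cauchy–Schwarz,
$$c(\log n)^4\le\Big(\sum_{j\le J(n)}j\Big)^2\le CV_2(n)\sum_{j\le J(n)}j^2\xi_j.$$
Summing over the integers $n$ that satisfy (19), we get
$$\sum_n\frac{\log n}{nV_2(n)}\le C\sum_{j\ge1}j^2\xi_j\sum_{n\ge2^j}\frac1{n(\log n)^3}\le C\sum_{j\ge1}\xi_j\le CV_1(N).\qquad\square$$

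### 5.3 The Kendall rank

**Proposition 12.** *Let $d=2$. The second coordinate of the Kendall rank of [4] has minimax absolute risk at least $cn^{-s/(2s+1)}$ over $\mathbb F$ at the point $(1/2,1/2)$.*

**Proof.** Parametrize a level curve of $F$ by its abscissa $t$. By [4, Definitions 5 and 6], the second rank is the distribution function of the law on this curve with density proportional to $f/\partial_2F$.

Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$. Let $\zeta$ be a small smooth function, compactly supported in the open square, that changes sign when $x_1$ and $x_2$ are exchanged. Choose it nonnegative for $x_1<x_2$ and not identically zero on the hyperbola $x_1x_2=1/4$. For small $\ell$, the density
$$f(x)=1+\ell^s\,\psi\big((x_1x_2-1/4)/\ell\big)\,\zeta(x)$$
belongs to $\mathbb F$. Its chi-square divergence from the uniform density is $O(\ell^{2s+1})$.

The support of $f-1$ meets each horizontal or vertical line in a set of length $O(\ell)$. So $F$ differs from $x_1x_2$ by $O(\ell^{s+1})$ in $\mathcal C^1$. The level curve through $(1/2,1/2)$ is therefore within $O(\ell^{s+1})$ of the hyperbola, and along it
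$$\frac f{\partial_2F}=\frac{1+\ell^s\zeta(t,1/(4t))}t+O(\ell^{s+1}).$$
By antisymmetry, the term of order $\ell^s$ integrates to zero over $[1/4,1]$. Its integral over $[1/4,1/2]$ is positive. Hence the second rank of $(1/2,1/2)$ moves from $1/2$ to $1/2+c\ell^s+O(\ell^{s+1})$. Take $\ell=n^{-1/(2s+1)}$ and apply Le Cam's bound. □

### 5.4 Concluding comment

The slower convergence of the R-curves noticed in [4] has two causes. A logarithmic loss is forced on every regular rank map with a $\sqrt n$ coordinate. The polynomial loss comes from the choice $\Phi=F$ and can be removed.

Our results concern rates only. The maps of Section 2 use the axes of the cube and the values of $s$ and $L$. We do not claim that they are rotation equivariant, that their first coordinate alone determines $f$, or that the estimated ranks are exactly distribution-free in finite samples. Whether the same rates can be reached by a basis independent construction remains open. The bounds of Section 5 show that no regular one can do better.
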